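# The Kantorovich Theorem and polynomial time path following for holomorphic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for Newton path following normally require the Jacobian to stay well away from singularity along the path. We show that for holomorphic equations no assumption on the Jacobian is needed.

Let $H(\sigma,z)$ be a bounded holomorphic map with values in $\mathbb C^n$, where $z$ ranges over a bounded convex domain of $\mathbb C^n$ and $\sigma$ over a complex neighborhood, of fixed width, of a segment $[0,\ell]$. Starting from a zero at $\sigma=0$, our algorithm finds a point with residual at most $\epsilon$ that either has $\sigma=\ell$ or lies within $\epsilon$ of the boundary of the domain. The algorithm is deterministic and uses only approximate values of $H$ and membership tests for the domain. Its running time is $\ell$ times a polynomial in $n$, $\log(\ell/\epsilon)$ and the number of digits of the starting point and of the given bounds.

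We deduce polynomial time forms, for holomorphic maps and in the sense of small residuals, of the minimum modulus principle and of the theorems of Rouché and Miranda. We obtain the same for the projective dimension theorem on a variety given by local equations at a smooth rational point. The method is a potential reduction algorithm whose barrier is the logarithm of a Kantorovich Lipschitz constant.

**Key words.** Kantorovich Theorem – Path following – Potential reduction – Holomorphic map – Topological degree – Polynomial complexity

## 1. Introduction

The Kantorovich Theorem [13, 8] proves that an equation has a solution and also gives a fast way of computing it. Potra [18] showed that repeated application of this local theorem yields a global polynomial bound: it follows the central path of a monotone linear complementarity problem in $O(\sqrt n\log(\epsilon_0/\epsilon))$ Newton or simplified Newton steps. Monotonicity enters that argument by keeping the Jacobian invertible and by bounding its affine invariant Lipschitz constant.

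The existence theorems based on topological degree, such as those of Miranda, Borsuk and Leray–Schauder, ask for much less. Their relation to the Kantorovich Theorem is studied in [2, 3]. They only require that the zeros of a homotopy stay away from the boundary of a region. For real maps this generality is expensive: finding an approximate Brouwer fixed point of a Lipschitz map takes exponentially many evaluations in the worst case [11]. In this paper we prove that for holomorphic homotopies a boundary condition alone gives polynomial complexity.

Our main result, Theorem 2, is the following. Let $\Omega\subset\mathbb C^n$ be open, convex and contained in the ball of radius $R$ about the origin, and put

$$\Sigma=\{\sigma\in\mathbb C:\ -1<\operatorname{Re}\sigma<\ell+1,\ |\operatorname{Im}\sigma|<1\}.$$

Let $H:\Sigma\times\Omega\to\mathbb C^n$ be holomorphic with $\|H\|\le M$, and let $\|H(0,z^0)\|\le\epsilon/2$. Then a deterministic algorithm computes $(\sigma,z)$ such that

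$$\|H(\sigma,z)\|\le\epsilon,\qquad\text{and either}\quad\sigma=\ell\quad\text{or}\quad\operatorname{dist}(z,\partial\Omega)\le\epsilon .$$

It accesses $H$ through approximate values and $\Omega$ through membership tests. Its running time is $\ell$ times a polynomial in $n$, $\log(\ell RM/\epsilon)$ and the bit length of $z^0$. The Jacobian may be singular on the path, the zeros may be multiple or nonisolated, and their number may be exponential. The usual path parameter is $e^{-\sigma}$, so $\ell$ plays the role of $\log(\epsilon_0/\epsilon)$.

One consequence is a global counterpart of the Kantorovich Theorem. Suppose $f:\Omega\to\mathbb C^n$ is bounded and holomorphic, and the component of $\{\|f\|\le\|f(z^0)\|+\epsilon\}$ containing $z^0$ stays more than $\epsilon$ away from $\partial\Omega$. Then a point of that component with $\|f\|\le\epsilon$ can be found in polynomial time.

Global Newton and homotopy methods have long been known to converge for almost every choice of their parameters [7, 12], but those results give no polynomial bounds. Zeros of analytic systems in a region can be located by contour integrals [15], which require quadrature in a dimension that grows with $n$. For strict holomorphic self-maps, the Earle–Hamilton theorem [9] gives linear convergence at a rate that deteriorates with the margin of strictness.

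The most developed complexity theory concerns polynomial systems. There the number of steps is bounded by the length of the path in a condition metric [20]. This led to polynomial bounds on average over random inputs [4, 5, 6, 16], whereas worst-case algorithms such as [19] are exponential in $n$. The worst-case complexity of solving $n$ homogeneous equations in $n+1$ variables is described as open in [1]. The small residual version of that problem is a special case of Corollary 5 below. We know of no published polynomial bound for general holomorphic homotopies.

The proof rests on three facts.

1. The affine invariant Lipschitz constant can be taken proportional to $1/|\det F'|$. Its logarithm is then a nonnegative harmonic function on every solution branch.
2. If the Kantorovich Theorem is applied along a Taylor polynomial instead of at a point, a step can cover a fixed fraction of the distance $\rho$ to the nearest singularity of the branch. The cost is polynomial in the *logarithm* of the Lipschitz constant.
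3. The mean of $\log^2\rho$ over a circle of such steps exceeds its value at the center by an absolute constant.

Together these facts give a potential function that can always be decreased by an inverse polynomial amount. The algorithm does not remain on one real path. It moves around singularities, and it may change branch when it does so.

Several ingredients have well known sources. The form of the potential comes from Karmarkar [14] and Todd and Ye [22]. The superharmonicity of $\log\rho$ goes back to Hartogs. Our step may be viewed as a walk on circles [17], derandomized by the method of conditional expectations. Certified path tracking with Taylor models is due to van der Hoeven [23] and Guillemot and Lairez [10], and step sizes based on the nearest singularity are used in [21].

The results have limits that should be kept in mind. They bound residuals, not distances to exact zeros. The exponents are large, and we have not tried to reduce them. Nothing here improves the $\sqrt n$ bound for complementarity problems.

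Section 2 adapts the Kantorovich Theorem to holomorphic maps. Section 3 introduces the potential and the algorithm. Section 4 analyzes one step, and Section 5 proves the main theorem and its consequences.

All norms are Euclidean norms or the induced operator norms, and logarithms are natural. A complex vector is called rational if its real and imaginary parts are rational. The coordinate vectors are $e_k$, and constants in $O(\cdot)$ are absolute. We count bit operations and oracle calls. One oracle decides whether a rational point belongs to the domain. The other returns the value of the map at such a point to a requested number of digits. An inequality is *verified with tolerance $t$* by a test that succeeds only if the inequality is true, and that does succeed if it holds with $t$ to spare.

## 2. The Kantorovich Theorem

We use the following part of the affine invariant theorem; see [8] and [18, Theorem 1].

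**Theorem 1.** *Let $F$ be differentiable on a neighborhood of the closed ball $\overline B(x,\varrho)$, let $F'(x)$ be invertible, and suppose that*

$$\|F'(x)^{-1}(F'(x')-F'(x''))\|\le\omega\|x'-x''\|\qquad\text{for all }x',x''\in\overline B(x,\varrho).$$

*Put $\alpha=\|F'(x)^{-1}(F(x)-y)\|$. If $\alpha\omega\le1/2$ and $2\alpha\le\varrho$, then the equation $F=y$ has a solution within $2\alpha$ of $x$. Newton's method and the simplified Newton method, started at $x$, converge to it.*

Until Theorem 2 we work in the following setting. The set $D\subset\mathbb C^m$ is open and convex, $F:D\to\mathbb C^m$ is holomorphic, and $\Lambda\ge2$ is a given integer such that

$$\|x\|,\ \|F(x)\|,\ \|F'(x)\|,\ \|F''(x)\|\le\Lambda\qquad(x\in D).\tag{1}$$

Define

$$d(x)=\min\{1,\operatorname{dist}(x,\mathbb C^m\setminus D)\},\qquad \Delta(x)=\Lambda^{-m}\det F'(x).$$

The function $d$ is concave on $D$. By (1), $|\Delta|\le1$ and $\Delta$ is Lipschitz with constant $m$. We call $x\in D$ *regular* if $\Delta(x)\ne0$, and then put

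$$\omega(x)=\frac1{|\Delta(x)|},\qquad h(x)=\log\omega(x)\ge0,\qquad \beta(x)=\frac{d(x)}{8\,\omega(x)^2}.$$

All singular values of $F'(x)$ are at most $\Lambda$, and their product is $\Lambda^m/\omega(x)$. Therefore

$$\omega(x)^{1/m}/\Lambda\ \le\ \|F'(x)^{-1}\|\ \le\ \omega(x)/\Lambda .\tag{2}$$

In particular, $\omega(x)$ is an admissible Lipschitz constant in Theorem 1.

**Lemma 1.** *Let $x$ be regular, and let $B$ be the closed ball of radius $d(x)/(2\omega(x))$ about $x$. Then $F$ is injective on $B$ and all points of $B$ are regular. If $\|y-F(x)\|\le\beta(x)$, then $F=y$ has a solution within $d(x)/(4\omega(x))$ of $x$, and the simplified Newton method converges to it with ratio $1/2$.*

*Proof.* On $B$ we have $\|I-F'(x)^{-1}F'(\cdot)\|\le1/2$. This gives regularity, injectivity and the ratio. By (2), $\alpha\le\omega\beta=d/(8\omega)$, so Theorem 1 applies. □

The iteration is a contraction on a ball twice as large as the one containing the solution. It therefore tolerates small errors in $x$, $y$, $F$ and $F'(x)$, and by (1) the Jacobian may be replaced by difference quotients. Thus $b$ digits of the solution cost time polynomial in $b$, $m$, $\log\Lambda$ and $\log(1/\beta(x))$.

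This lets us treat the iterates of our algorithm as exact points. A regular point $x$ is *stored* if $y=F(x)$ is a known rational vector and we know a rational $\tilde x$ with

$$\|\tilde x-x\|\le\beta(x)/(8m\Lambda).$$

In that case $\omega(\tilde x)\le2\omega(x)$ and $d(\tilde x)\ge d(x)/2$, so that $\|y-F(\tilde x)\|\le\beta(x)/8\le\beta(\tilde x)$. Lemma 1 at $\tilde x$ then recovers $x$, and hence $h(x)$, to any accuracy.

We also need a *depth test at level* $t\in(0,1]$. Take a rational $\tilde x$ within $t/(8m)$ of $x$, and ask whether the $4m$ points $\tilde x\pm\frac t2e_k$, $\tilde x\pm\frac{it}2e_k$ all belong to $D$. If they do, the test *passes*, and convexity gives $d(x)\ge t/(8m)$. If they do not, the test *fails*, and $d(x)\le t$.

## 3. The path following algorithm

Fix a complex line $\{y^*+\tau v:\tau\in\mathbb C\}$, where $y^*,v$ are rational and $0<\|v\|\le1$. Let $x$ be a regular point with $F(x)=y^*+\tau v$ and $\tau\ne0$.

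A *branch* through $x$ is a holomorphic map $\zeta$ from a disc $\{|u|<r\}$ into the regular points of $D$ such that

$$\zeta(0)=x,\qquad F(\zeta(u))=F(x)+uv .$$

Any two branches through $x$ agree where both are defined. Let $r^*(x)$ be the largest radius of a branch. Lemma 1 gives a lower bound for it, and Cauchy's estimate for $\zeta'(0)=F'(x)^{-1}v$ gives an upper bound:

$$\beta(x)\ \le\ r^*(x)\ \le\ \Lambda/\|F'(x)^{-1}v\| .\tag{3}$$

Put

$$\rho(x)=\min\{|\tau|,r^*(x)\},\qquad a(x)=\log(1/\rho(x)).$$

Given an integer $Q\ge2$ and a weight $0\le K\le Q$, our potential is

$$W(x)=K\log|\tau|+h(x)-\lambda\,a(x)^2,\qquad\lambda=\frac1{100\,Q^2}.\tag{4}$$

The first term draws $F(x)$ toward $y^*$. The second is a barrier against singular Jacobians. Both are harmonic in $\tau$, so their sum may be almost constant on a branch. The third term is what guarantees a decrease.

A *descent step* at $x$ consists of the following operations, whose accuracy is specified in Lemma 5.

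1. Compute an approximation $r$ of $\rho(x)$.
2. Compute $\zeta(u_k)$ for $N=O(\log Q)$ points $u_k$ spaced equally, up to rounding, on the circle $|u|=0.3\,r$.
3. Move to the point $\zeta(u_k)$ with the least computed value of $W$.

The algorithm has integer parameters $S,T\ge1$ and a level $\delta\in(0,1)$. We set

$$Q=\max\{6ST+1,\ \lceil\log(8m/\delta)\rceil\}.\tag{5}$$

Its task is to move the first coordinate of $F(x)$ from $0$ to $\ell$, leaving the other coordinates almost unchanged.

**ALGORITHM 1**

> Given a stored point $x$ with $F_1(x)=0$ and $h(x)\le S$.
>
> Apply the depth test at level $\delta$ to $x$ and to every later iterate. **Halt** as soon as it fails.
>
> **for** $j=1,\dots,8\ell$:
>
> *Corrector.* Until $h(x)\le S$ is verified with tolerance $1$, carry out the following phase.
> - Choose $k$ with $\|F'(x)^{-1}e_k\|\ge\|F'(x)^{-1}\|/(2m)$.
> - Set $v\leftarrow e_k$, $y^*\leftarrow F(x)-v/4$, $K\leftarrow0$, $h_1\leftarrow h(x)$.
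> - Take descent steps until $h(x)\le h_1-\lambda$ is verified with tolerance $\lambda$.
>
> *Predictor.*
> - Set $v\leftarrow e_1$ and $K\leftarrow4S$. Let $y^*$ be $F(x)$ with its first coordinate replaced by $j/8$.
> - Take descent steps until $|\tau|\le2^{-T}$.

The predictor advances along the path, but it may multiply $h$ by a factor of order $T$. The corrector brings $h$ back below $S$ while changing $F(x)$ by an exponentially small amount.

## 4. Some technical results

We begin with two properties of branches.

**Lemma 2.** *If $\zeta$ is the branch through $x$ and $|u|\le q\,r^*(x)$ with $q<1$, then*

$$h(\zeta(u))\le\frac{1+q}{1-q}\,h(x),\qquad d(\zeta(u))\ge\frac{1-q}{1+q}\,d(x).$$

*Proof.* The function $h\circ\zeta$ is harmonic and nonnegative. On the convex set $D$, the function $d$ is an infimum of positive real affine functions, and the composition of each of them with $\zeta$ is harmonic. Both claims follow from Harnack's inequality. □

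**Lemma 3.** *There is $b\in\mathbb C$ with $|b|=\rho(x)$ such that $\rho(\zeta(u))\le|u-b|$ whenever $|u|<\rho(x)$.*

*Proof.* If $\rho(x)=|\tau|$, take $b=-\tau$. Otherwise $\rho(x)=r^*(x)$. Suppose that for every $b$ on the circle of this radius there were an interior point $u$ with $r^*(\zeta(u))>|u-b|$. The branch through $\zeta(u)$ would then extend $\zeta$ to a small disc centered at $b$. These extensions agree on overlaps, since each overlap is convex and meets the original disc. By compactness we would obtain a branch through $x$ of radius greater than $r^*(x)$, which is impossible. □

The next lemma applies the Kantorovich Theorem at all points of a disc simultaneously, using only polynomially many evaluations. In the running times below we leave implicit the polynomial dependence on the bit lengths of the rational data.

**Lemma 4.** *Let $x$ be stored, with $h(x)\le P$ and $d(x)\ge e^{-P}$, where $P\ge1$. Let $r\in(0,1]$ and $\eta\in(0,1/2]$ be rational, and put $\theta=1-\eta$. There is a test, running in time polynomial in $m,\log\Lambda,P,1/\eta$, with the following properties.*

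1. *If $r^*(x)\ge r$, the test accepts.*
2. *If the test accepts, then $r^*(x)\ge\theta^3r$. Moreover, for rational $u$ with $|u|<\theta^3r$, the point $\zeta(u)$ can be computed in time polynomial in the same quantities and in the number of digits required.*

*Proof.* Choose an integer $\Gamma$ within a factor of two above $\max\{1000,16m,\Lambda,e^{4P/\eta}\}$, and let $p=\lceil50\eta^{-1}\log\Gamma\rceil$. Then

$$\Gamma\ge4e^P/\eta,\qquad\Gamma\ge16e^{3P},\qquad2p\le\Gamma^2,\qquad\theta^p\le\Gamma^{-50},\qquad(1-\eta/2)^p\le\Gamma^{-25}.$$

*The polynomials.* Let $w=1/\Delta(\zeta)$. Since $1/\Gamma\le\beta(x)/2$, Lemmas 1 and 2 show that $\zeta$ and $w$ are bounded by $\Gamma$ on $|u|\le1/\Gamma$ and can be evaluated there.

Interpolate them at $p+1$ equally spaced points of the circle $|u|=\Gamma^{-3}$, using values accurate to $\Gamma^{-3p-23}$. By Cauchy's estimates, the aliasing error in each coefficient is at most $2\Gamma^{-p-1}$. After rescaling we obtain rational polynomials $Z$ and $Y$ of degree at most $p$. Their coefficients are within $\Gamma^{-22}$ of the Taylor coefficients of $\zeta(ru)$ and $w(ru)$, respectively.

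*The test.* Wherever $Z(u)\in D$, define

$$E(u)=\big(F(Z(u))-F(x)-ruv,\ \ 1-Y(u)\Delta(Z(u))\big).$$

Let $\xi$ range over all $2p$-th roots of unity. We accept if both of the following checks succeed for every $\xi$.

- (a) The point $Z(\theta\xi)$ passes the depth test at level $\Gamma^{-2}$, and $|Y(\theta\xi)|\le3\Gamma$ is verified with tolerance $\Gamma$.
- (b) The inequality $\|E(\theta^3\xi)\|\le\Gamma^{-15}$ is verified with tolerance $\Gamma^{-16}$.

Check (b) is made only after (a) has succeeded for every $\xi$. We show in (6) that $E$ is then defined at the required points.

*Proof of 1.* Suppose $r^*(x)\ge r$. By Lemma 2, for $|u|\le1-\eta/2$,

$$\|\zeta(ru)\|\le\Gamma,\qquad|w(ru)|\le\Gamma,\qquad d(\zeta(ru))\ge1/\Gamma .$$

Since $\theta\le(1-\eta/2)^2$, the Taylor remainders on $|u|\le\theta$ are at most $\Gamma(2/\eta)(1-\eta/2)^p$. Hence $Z(u)$ and $Y(u)$ are within $2\Gamma^{-20}$ of $\zeta(ru)$ and $w(ru)$ on that disc, and (a) succeeds. The Lipschitz bounds for $F$ and $\Delta$ give $\|E\|\le\Gamma^{-17}$ there, so (b) succeeds.

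*Proof of 2.* We first extend (a) from the sample points to a disc. For $|s|\le\theta$ consider the discrete Poisson weights

$$\pi_\xi=\frac1{2p}\,\frac{1-|s|^2}{|\xi-s|^2}>0 .$$

The Fourier series of the Poisson kernel gives

$$\Big|\sum_\xi\pi_\xi\,\xi^k-s^k\Big|\le\frac{2\theta^p}{\eta}\le\Gamma^{-49}\qquad(0\le k\le p).$$

By (a) and the discrete Fourier transform, the coefficients of the polynomial $s\mapsto(Z,Y)(\theta s)$ have norm at most $4\Gamma$. After normalizing the weights, we see that $(Z,Y)(\theta s)$ is within $\Gamma^{-20}$ of a convex combination of the values $(Z,Y)(\theta\xi)$. The depth test gives $d(Z(\theta\xi))\ge\Gamma^{-3}$, and $d$ is concave on $D$. Thus

$$d(Z(u))\ge\tfrac12\Gamma^{-3},\qquad|Y(u)|\le4\Gamma\qquad(|u|\le\theta^2).\tag{6}$$

It follows that $E$ is holomorphic and bounded by $8\Gamma$ on this disc. Write $E(\theta^3s)=\sum_kE_ks^k$, so that $\|E_k\|\le8\Gamma\theta^k$. By (b), the sum of the $E_k$ over any residue class modulo $2p$ has norm at most $\Gamma^{-15}$. Therefore

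$$\sum_k\|E_k\|\le2p\,\Gamma^{-15}+2\sum_{k\ge2p}8\Gamma\theta^k\le\Gamma^{-12}.$$

So $\|E\|\le\Gamma^{-12}$ on $|u|\le\theta^3$. The last component of $E$, together with (6), gives $\omega(Z(u))\le8\Gamma$ and hence $\beta(Z(u))\ge\Gamma^{-7}$.

Lemma 1 therefore applies at every such $Z(u)$, with $y=F(x)+ruv$. The simplified Newton iterates are holomorphic in $u$ and converge uniformly to regular solutions. At $u=0$ the limit is $x$, by injectivity and because $\|Z(0)-x\|\le\Gamma^{-22}$. The limit is thus the branch through $x$, and the same iteration computes it. □

**Corollary 1.** *Under the assumptions of Lemma 4, if $e^{-P}\le|\tau|\le1$, one can compute in polynomial time an accepted radius $r$ with*

$$\theta^3r\le\rho(x)\le r/\theta .$$

*Proof.* Take a rational $r_0\in[\theta|\tau|,|\tau|]$, and let $r$ be the first accepted term of $r_0,\theta r_0,\theta^2r_0,\dots$. By (3), this takes $O(P/\eta)$ tests. The lower bound follows from part 2 of Lemma 4. The upper bound follows from part 1 if $r\ne r_0$, and from $\rho\le|\tau|$ if $r=r_0$. □

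We can now prove that the potential always decreases.

**Lemma 5.** *Let $x$ be stored, and suppose that*

$$h(x)\le Q,\qquad d(x)\ge e^{-Q},\qquad e^{-Q}\le|\tau|\le1/2 .\tag{7}$$

*A descent step can be carried out in time polynomial in $m,\log\Lambda,Q$. It produces a stored point $x^+=\zeta(u)$ with $|u|\le\rho(x)/2$ such that*

$$W(x^+)\le W(x)-\lambda/1000 .$$

*At both $x$ and $x^+$ we have $a\ge0$ and $\lambda a^2\le1$.*

*Proof.* Write $\rho=\rho(x)$ and $a=a(x)$. For $|u|\le\rho/2$, Lemma 2 gives

$$h(\zeta(u))\le3Q,\qquad d(\zeta(u))\ge e^{-Q}/3,\qquad e^{-Q}/2\le|\tau+u|\le3/4 .$$

By (3) it follows that $0\le a(\zeta(u))\le7Q+\log24\le10Q$. This proves the last assertion.

At all these points we may use Corollary 1 with $P=3Q$ and $\eta=10^{-6}/Q$. It determines $a(\cdot)$ within $4\eta$, and hence $\lambda a(\cdot)^2$ within $10^{-4}\lambda$. So $W$ can be evaluated within $\lambda/2000$.

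Let $r$ be the radius that Corollary 1 returns at $x$. For $0\le k<N$, let $u_k$ be a dyadic number within $2^{-N}r$ of $0.3\,r\,e^{2\pi ik/N}$. We have $\rho/4\le0.3\,r\le\rho/3$. For $N$ larger than an absolute constant, $|u_k|\le\rho/2$, and the points $\zeta(u_k)$ can be stored by Lemma 4.

Take $b$ from Lemma 3, and define

$$g(u)=\log|1-u/b|,\qquad V(u)=K\log|\tau+u|+h(\zeta(u))+2\lambda a\,g(u).$$

For $|u|\le\rho/2$ we have $\rho(\zeta(u))\le|u-b|<1$, that is, $a(\zeta(u))\ge a-g(u)>0$. Squaring this inequality gives

$$W(\zeta(u))-W(x)\ \le\ V(u)-V(0)-\lambda g(u)^2 .\tag{8}$$

The function $V$ is harmonic for $|u|<\rho$. By Lemma 2, $|V-V(0)|=O(Q)$ for $|u|\le2\rho/3$. Averaging over $N$ equally spaced points of a circle of radius at most $\rho/3$ removes all Fourier modes whose order is not a multiple of $N$. The average of $V$ is therefore $V(0)+O(Q2^{-N})$. Since $|\nabla V|=O(Q/\rho)$ for $|u|\le\rho/2$, the same estimate holds for the rounded points $u_k$.

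At least a quarter of the unrounded points have arguments within $\pi/3$ of the argument of $-b$. At those points $|1-u/b|\ge9/8$, so $g(u_k)\ge0.11$ when $N$ is large enough. The average of $g(u_k)^2$ is therefore at least $0.003$.

Choose $N=O(\log Q)$ so that the error $O(Q2^{-N})$ is at most $0.001\lambda$. Averaging (8) shows that

$$\min_kW(\zeta(u_k))\le W(x)-0.002\lambda .$$

Selecting the least computed value loses at most $0.001\lambda$. □

The increments $u_k$ are dyadic numbers with $O(Q)$ digits, and the approximations used for storage are rounded afresh at each step. Bit lengths therefore remain polynomial throughout the algorithm.

## 5. Polynomial complexity

We analyze the predictor and the corrector separately. By (5), every iterate that passes the depth test satisfies $d\ge e^{-Q}$. The first proposition holds for any line of the form considered in Section 3.

**Proposition 1.** *Start the predictor, with $K=4S$, at a stored point with $h\le S$ and $0<|\tau_0|\le1/4$. After at most $10^5Q^3$ descent steps, either the depth test fails or $|\tau|\le2^{-T}$. All iterates satisfy*

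$$|\tau|\le2|\tau_0|,\qquad h\le6ST .\tag{9}$$

*Proof.* We argue by induction. An iterate that satisfies (9), and at which the predictor continues, satisfies (7). Lemma 5 therefore applies to it. Since $W$ decreases and $0\le\lambda a^2\le1$, the next iterate satisfies

$$h+4S\log|\tau/\tau_0|\le S+1\le2S .$$

As $h\ge0$, this gives $|\tau|\le e^{1/2}|\tau_0|$. A step reduces $|\tau|$ by a factor of at most two, so $|\tau|\ge2^{-T-1}$ and $\log|\tau_0/\tau|\le T$. Hence $h\le2S+4ST\le6ST$, which proves (9).

The total decrease of $W$ is at most $S+4ST+1\le Q$. There are thus at most $1000Q/\lambda=10^5Q^3$ steps. □

For the corrector we put

$$s=2m\Lambda^2e^{-(S-1)/m},\qquad\chi=10^8Q^5s .\tag{10}$$

**Proposition 2.** *Suppose $\chi\le1/8$, and start the corrector at a stored point with $h\le Q-1$. After at most $3\cdot10^7Q^5$ descent steps, either the depth test fails or the corrector ends with $h\le S$. The lengths of the changes in $F(x)$ add up to at most $\chi$.*

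*Proof.* Consider one phase, and let $h_1\le Q-1$ and $a_1$ be the values of $h$ and $a$ at its start. Since the test for $h\le S$ did not succeed, $h_1>S-1$. By (2), (3) and the choice of $k$, we have $\rho\le s$ at this point. In particular $a_1\ge2$.

As long as Lemma 5 has applied to all previous steps of the phase, the current iterate satisfies

$$h-\lambda a^2\le h_1-\lambda a_1^2 .\tag{11}$$

Hence $h\le h_1+1\le Q$. If the phase continues at this iterate, then $h>h_1-2\lambda$, which has two consequences.

First, (11) gives $a^2\ge a_1^2-2\ge(a_1-1)^2$. So $\rho\le3s$, and the next step has length at most $2s$.

Second, $W\ge h_1-2$, whereas $W\le h_1$ at the start. So at most $2000/\lambda$ steps have been taken.

It follows that $\tau$ is still within $\chi\le1/8$ of its initial value $1/4$. Thus (7) holds and the induction continues. The phase has at most $3000/\lambda$ steps.

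Every completed phase reduces $h$ by at least $\lambda$, and $h\ge0$. There are therefore at most $Q/\lambda$ phases. Altogether there are at most $3000Q/\lambda^2=3\cdot10^7Q^5$ steps, each of length at most $2s$. □

We now state the main result. The rectangle $\Sigma$ is the one defined in the Introduction.

**Theorem 2.** *Let $\ell\ge1$, $R\ge2$, $M\ge2$ and $1/\epsilon\ge2$ be given integers. Let $\Omega\subset\mathbb C^n$ be an open convex subset of the ball of radius $R$ about the origin, given by a membership oracle. Let $H:\Sigma\times\Omega\to\mathbb C^n$ be a holomorphic map with $\|H\|\le M$, given by an evaluation oracle. Let $z^0\in\Omega$ be rational with $\|H(0,z^0)\|\le\epsilon/2$. Let $L$ be $\log(n\ell RM/\epsilon)$ plus the bit length of $z^0$.*

*A deterministic algorithm computes, in time $\ell\,(nL)^{O(1)}$, a rational point $(\sigma,z)\in\Sigma\times\Omega$ such that:*

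1. *$(\sigma,z)$ is joined to $(0,z^0)$ by a path in $\Sigma\times\Omega$ on which $\|H\|\le\epsilon$;*
2. *either $\sigma=\ell$ or $\operatorname{dist}(z,\partial\Omega)\le\epsilon$.*

*Proof.* *The map $F$.* Apply the depth test for $\Omega$, at level $\epsilon$, to $z^0$. If it fails, return $(0,z^0)$. Otherwise $\operatorname{dist}(z^0,\partial\Omega)\ge\epsilon/(8n)$. Put $\gamma=\epsilon/(4R)$ and

$$\Omega'=z^0+(1-\gamma)(\Omega-z^0),\qquad\Sigma'=\{-\tfrac34<\operatorname{Re}\sigma<\ell+\tfrac34,\ |\operatorname{Im}\sigma|<\tfrac34\}.$$

By convexity, every point of $\Omega'$ is at distance at least $\gamma\epsilon/(8n)$ from $\partial\Omega$. Every point of $\partial\Omega'$ is within $\epsilon/2$ of $\partial\Omega$.

Let $\mu_0=\epsilon/(16nR)$. Each eigenvalue of $-H_z(0,z^0)$ is at distance less than $\mu_0/2$ from at most one of the $n+1$ numbers $0,\mu_0,\dots,n\mu_0$. We can therefore find one of these numbers, $\mu$, for which

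$$|\det(H_z(0,z^0)+\mu I)|\ge\tfrac12(\mu_0/2)^n .$$

Set $m=n+1$, $D=\Sigma'\times\Omega'$ and

$$F(\sigma,z)=\big(\sigma,\ H(\sigma,z)+\mu(z-z^0)\big).$$

The added term has norm at most $\epsilon/8$. By Cauchy's estimates, (1) holds with $\log\Lambda=O(L)$. Consequently $h(0,z^0)=O(nL)$.

*The starting point.* Choose a rational vector with first coordinate $0$ that is within $\min\{\epsilon/16,\beta(0,z^0)/2\}$ of $F(0,z^0)$. Lemma 1 provides a preimage of this vector on a branch through $(0,z^0)$. We store that point. By Lemma 2 it still has $h=O(nL)$.

*The parameters.* Put $\delta=\epsilon/4$. By Lemma 2, every iterate, including one at which the algorithm halts, has $d\ge2^{-O(L)}$. We can thus choose $T=O(L)$ such that $2^{1-T}\le\epsilon/16$, and such that any move of length at most $2^{1-T}$ from an iterate stays in $D$ and changes $H$ by at most $\epsilon/4$.

Let $S=\lceil CnL\rceil$. For a sufficiently large absolute constant $C$, the starting point has $h\le S$, and (5) and (10) give

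$$Q=O(nL^2),\qquad\chi\le\epsilon/(128\,\ell).$$

*The run.* Apply Algorithm 1. A completed corrector ends with $h\le S$. Before the $j$-th predictor, $\sigma$ is within $2^{-T}+\chi\le1/16$ of $(j-1)/8$, so $1/16\le|\tau_0|\le3/16$. A completed predictor ends with $h\le6ST\le Q-1$. Propositions 1 and 2 therefore apply alternately. There are $O(\ell Q^5)$ descent steps, each taking time $(nL)^{O(1)}$.

Consecutive iterates are joined, on a branch, by an arc whose image under $F$ is a segment. Only the correctors change the last $n$ coordinates of $F$, and they change them by at most $8\ell\chi\le\epsilon/16$ in total. Along the resulting path from $(0,z^0)$ we have

$$\|H\|\le\frac\epsilon2+\frac\epsilon{16}+\frac\epsilon{16}+\frac\epsilon8=\frac{3\epsilon}4 .$$

*The output.* If the last predictor is completed, then $|\sigma-\ell|\le2^{-T}$. Replace $\sigma$ by $\ell$ and round $z$ within $2^{-T}$.

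Otherwise the algorithm halts within $\delta\le1/8$ of $\partial D$. All iterates have $\sigma$ within $3/8$ of $[0,\ell]$, and hence at least $3/8$ away from $\partial\Sigma'$. So $z$ is within $\epsilon/4$ of $\partial\Omega'$, and within $3\epsilon/4$ of $\partial\Omega$. Round $z$ within $2^{-T}$.

In both cases the choice of $T$ gives assertions 1 and 2. □

In the next three corollaries $\Omega$, $R$ and $\epsilon$ are as in Theorem 2, and $z^0\in\Omega$ is rational. All maps are holomorphic on $\Omega$, have values in $\mathbb C^n$, are bounded by $M$ and are given by evaluation oracles. "Polynomial time" refers to $n$, $\log(RM/\epsilon)$, the bit length of $z^0$ and, when a margin $\mu\in(0,1]$ is given, $\log(1/\mu)$.

**Corollary 2 (minimum modulus principle).** *Given $f$, one can compute deterministically, in polynomial time, a point $z$ in the component of $\{\|f\|\le\|f(z^0)\|+\epsilon\}$ that contains $z^0$, such that*

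$$\|f(z)\|\le\epsilon\qquad\text{or}\qquad\operatorname{dist}(z,\partial\Omega)\le\epsilon .$$

*Proof.* Take $\ell=2\lceil\log(4M/\epsilon)\rceil$ and

$$H(\sigma,z)=f(z)-\frac{f(z^0)}{1+e^{\sigma-\ell/2}} .$$

On $\Sigma$ the exponential has positive real part, so the denominator has modulus greater than one. Also $\|H(0,z^0)\|\le\epsilon/4$ and $\|H(\ell,\cdot)-f\|\le\epsilon/4$. Apply Theorem 2 with tolerance $\epsilon/2$. □

The region in which a zero is sought need not be convex, and the algorithm need not know it. In Corollaries 3 and 4, $U\subset\Omega$ is any open set with $z^0\in U$ and $\operatorname{dist}(U,\partial\Omega)\ge\mu$.

**Corollary 3.** *Let $g(z^0)=0$, and suppose that for a given $\varphi\in(0,1]$*

$$\|f(z)+tg(z)\|\ge\mu|t|\qquad\text{whenever }z\in\partial U\text{ and }|\arg t|<\varphi .\tag{12}$$

*Then a point $z\in U$ with $\|f(z)\|\le\epsilon$ can be computed deterministically, in time polynomial in the quantities above and in $1/\varphi$.*

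*Proof.* Let $\ell_1$ be the least integer for which $t_1=e^{-\varphi\ell_1}\le\epsilon/(2M)$. Choose an admissible tolerance $\epsilon'\in[\mu t_1/10,\mu t_1/5]$. Let $\ell_0$ be the least integer with $Me^{-\varphi\ell_0}\le\epsilon'/2$. Put

$$\ell=\ell_0+\ell_1,\qquad t=e^{\varphi(\ell_0-\sigma)},\qquad H=\frac{f+tg}{1+t}.$$

On $\Sigma$ we have $|\arg t|<\varphi$ and $|t|\ge t_1/e$. Hence $\|H\|\le2M$ and $\|H(0,z^0)\|\le\epsilon'/2$. By (12), $\|H\|\ge\mu t_1/4>\epsilon'$ on $\Sigma\times\partial U$.

Apply Theorem 2 with tolerance $\epsilon'$. Its path cannot leave $\Sigma\times U$. Since $\epsilon'<\mu$, it must end with $\sigma=\ell$. At that point $\|f(z)\|\le2\epsilon'+t_1M\le\epsilon$. □

Condition (12) covers two classical existence theorems.

*Rouché's theorem.* Let $\|\cdot\|_*\le\|\cdot\|$ be any complex norm. Suppose that $\|f-g\|_*\le\|g\|_*$ and $\|g\|_*\ge2\mu$ on $\partial U$. For $|\arg t|<1$,

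$$\|f+tg\|_*\ge(|1+t|-1)\|g\|_*\ge2\mu\operatorname{Re}t\ge\mu|t| .$$

Thus a single zero of $g$ in $U$ yields, in polynomial time, a point of $U$ at which $f$ is small. The number of zeros in $U$ does not enter the bound.

*Miranda's theorem.* Let $U$ be the cube $|\operatorname{Re}z_k|,|\operatorname{Im}z_k|<1$. Suppose that $\pm\operatorname{Re}f_k\ge0$ on the faces $\operatorname{Re}z_k=\pm1$, and that $\pm\operatorname{Im}f_k\ge0$ on the faces $\operatorname{Im}z_k=\pm1$. With $g(z)=z$ and $z^0=0$ we get $\|f+tg\|\ge\operatorname{Re}t-|\operatorname{Im}t|$ on $\partial U$. So (12) holds with $\varphi=1/2$ and any $\mu\le1/3$.

A homotopy that is not holomorphic in its parameter can also be followed. In that case the cost is proportional to the inverse of the margin.

**Corollary 4 (Leray–Schauder continuation).** *Let $f_t$, $0\le t\le1$, satisfy $\|f_t-f_{t'}\|\le A|t-t'|$ on $\Omega$. Suppose that $f_0(z^0)=0$ and that $\|f_t\|\ge\mu$ on $\partial U$ for all $t$. Then a point $z\in U$ with $\|f_1(z)\|\le\epsilon$ is found by $O(1+A/\mu)$ applications of Corollary 2.*

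*Proof.* We may assume $\epsilon\le\mu/5$. Increase $t$ in steps of at most $\mu/(2A)$, and after each step apply Corollary 2 at the current point. The level involved is at most $2\epsilon+\mu/2<\mu$, so the relevant component lies in $U$. □

On a symmetric domain, the choice $f_t(z)=f(z)-(1-t)f(-z)$ with $z^0=0$ gives the corresponding form of Borsuk's theorem.

Our last application needs no boundary condition. The projective dimension theorem says that $n$ hypersurfaces always have a common point on a projective variety of dimension $n$. Below, polynomials have rational coefficients and are given as lists of monomials, or as determinants of matrices of affine forms.

**Corollary 5.** *Let $g=(g_1,\dots,g_{m-n})$ be polynomials on $\mathbb C^m$ that vanish, with independent gradients, at a given rational point $x^0$. Let $X$ be the irreducible component of $\{g=0\}$ through $x^0$. Let $f=(f_1,\dots,f_n)$ be arbitrary polynomials. There is a point $x\in X$ with*

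$$\|f(x)\|\le\epsilon\max\{1,\|x\|\}$$

*that can be computed to $b$ digits, deterministically, in time polynomial in the input length, the degrees, $\log(1/\epsilon)$ and $b$.*

*Proof.* Assume $f(x^0)\ne0$. Take an integer $B\ge\max\{1,\|x^0\|,\|f(x^0)\|\}$ of polynomial length, and let $D$ be the ball of radius $R=4B/\epsilon$ about the origin. Choose a coordinate projection $\Pi:\mathbb C^m\to\mathbb C^n$ that is injective on $\ker g'(x^0)$, and put

$$F(x)=\frac1{4B}\big(g(x),\ f(x)+\mu\,\Pi(x-x^0)\big).$$

The determinant of $F'(x^0)$ is a polynomial of degree exactly $n$ in $\mu$. It is therefore nonzero for one of the values $\mu=j\epsilon/(4nR)$, $0\le j\le n$. For that value it is a rational number of polynomial length. Hence $\log\Lambda$ and $h(x^0)$ are polynomially bounded.

Apply Proposition 1 with

$$y^*=0,\qquad v=4F(x^0),\qquad\tau_0=1/4,\qquad\delta=1/2,\qquad2^{-T}\le\epsilon/(8B).$$

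The iterates are joined to $x^0$ by a path on which $g=0$ and $g'$ has full rank, so they belong to $X$. They satisfy $\|f(x)\|\le4|\tau|B+\epsilon/2$ and $|\tau|\le1/2$.

If the predictor is completed, then $\|f(x)\|\le\epsilon$. If the depth test fails, then $\|x\|\ge3B/\epsilon$, and $\|f(x)\|\le3B\le\epsilon\|x\|$. In both cases the final point is stored, so it can be computed to any accuracy. □

For $X=\mathbb C^n$, homogenization gives a unit vector at which $n$ given nonconstant forms in $n+1$ variables all have modulus at most $\epsilon$.

For another example, take $p\times q$ matrices and $x^0=\operatorname{diag}(I_r,0)$. Let $g$ consist of $x_{11}-1$ and the minors of order $r+1$ that border the leading $r\times r$ block. Given any $pq-(p-r)(q-r)-1$ linear forms, we obtain in polynomial time a complex matrix of rank at most $r$ and unit norm at which all of them have modulus at most $\epsilon$.

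Finally, a homotopy or a suitable starting point cannot be replaced by the mere knowledge that a zero exists, unless P = NP. For integers $c_0,\dots,c_n$ consider

$$f(z,w)=\Big(z_1^2-z_1,\ \dots,\ z_n^2-z_n,\ \ w-4\big(\textstyle\sum_{k\ge1}c_kz_k-c_0\big)\Big)$$

on the polydisc of radius $2$. If $\|f\|\le1/(10+10\sum|c_k|)$, then $z$ is close to a point of $\{0,1\}^n$ and $w$ is within $1$ of the corresponding multiple of $4$. No such point lies on the boundary, and any such point inside rounds to a solution of the subset sum problem $\sum_{k\ge1}c_kz_k=c_0$.
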